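# Equilibria of Teamwork Games: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

When nobody is obliged to work, the nature of a task decides who does. López de Aberasturi Gómez, Sierra and Sabater-Mir model this situation as a teamwork game and characterise its Nash equilibria. We give a short proof of their characterisation and correct it where necessary. For additive and conjunctive tasks with normal preferences, one comparison shows that at most one equilibrium has a positive outcome. For disjunctive tasks, under their modified Cobb–Douglas preferences and their bound on the substitution parameter, we determine the equilibrium sets of contributors by monotonicity and the intermediate value theorem. Their criterion holds as stated whenever the evaluation function $\sigma$ has $\sigma/\sigma'$ convex, as linear and logistic evaluations do. For general evaluation functions it is necessary but not sufficient: we give a counterexample and supply the exact missing condition.

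## 1. Introduction

The members of a team share the credit for their work, but each pays privately for the time it takes. How they resolve this conflict depends on the task. In Steiner's taxonomy [3], contributions are summed in an *additive* task, the weakest matter most in a *conjunctive* task, and the strongest matter most in a *disjunctive* task.

López de Aberasturi Gómez, Sierra and Sabater-Mir [1] capture all three in *teamwork games*, where players care about leisure and about an evaluation $\sigma(G)$ of the team's outcome $G$. Their main theoretical result is the characterisation of pure Nash equilibria in [1, Section 5]. It asserts uniqueness for additive tasks (Section 5.3.1) and conjunctive tasks (Proposition 5.1). Its hardest part is a criterion for a given set of players to be the contributors to a disjunctive task (Proposition 5.3).

In this paper we ask how much of their analysis the characterisation needs. Monotonicity turns out to do almost all of the work. It also exposes a possibility that [1] overlooks: a best response may jump between two *positive* contributions.

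### 1.1. Our contribution

- **Additive and conjunctive tasks.** For normal preferences, we prove existence and uniqueness without constructing replacement or share functions (Proposition 4.1). In the conjunctive case the result concerns equilibria with a positive outcome, and existence uses the boundary condition of [1].
- **Disjunctive tasks.** Under the preferences and parameter bound of [1], we characterise the equilibria for every evaluation function (Proposition 4.2). The result is exactly the criterion of [1] when positive best responses are unique, and we prove that they are when $\sigma/\sigma'$ is convex.
- **A counterexample.** The disjunctive criterion cannot be proved in the generality in which it is printed, because it is false there (Section 4.3).

Section 2 reviews earlier work and Section 3 presents the model. Section 4 derives the equilibria, and Section 5 concludes. The appendices contain the remaining proofs.

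## 2. Preliminaries

Bergstrom, Blume and Varian [5] proved uniqueness for additive public goods under normal preferences. Hirshleifer [4] introduced weakest-link and best-shot goods. Cornes and Hartley [2, 6] studied additive and constant elasticity of substitution technologies through replacement and share functions. Their paper [2] treats the case $\sigma(G)=G$ and is, with [1], the closest earlier work.

The disjunctive criterion and the device of summing shares are due to [2]. The use of the parameter bound to invert the first-order condition also appears in [1, 2]. Our uniqueness argument extends the familiar comparison of two equilibria in the additive model [5]. We also use Topkis's argument for monotone best responses [7], and Novshek's idea of indexing possibly discontinuous best responses by the aggregate they produce [8]. We prove everything that we take from these sources.

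The only game-theoretic result we quote is the standard existence theorem [9]: a game with finitely many players, compact intervals as strategy sets, and continuous utilities that are quasi-concave in the player's own strategy has a pure equilibrium. It is not used for disjunctive tasks.

## 3. Teamwork games

Player $i\in\mathcal I=\{1,\dots,n\}$ has expertise $p_i>0$ and weight $\beta_i>0$. By working for a fraction $a_i\in[0,1]$ of a turn of length $\Delta_t$, they contribute $g_i=a_ip_i\Delta_t$ to the outcome $G=(\sum_i\beta_ig_i^\rho)^{1/\rho}$, where $\rho\ne0$. The task is additive if $\rho=1$, conjunctive if $\rho<1$, and disjunctive if $\rho>1$. For $\rho<0$, the outcome is zero if any contribution is zero.

We absorb the constants by setting
$$y_i=\beta_i^{1/\rho}g_i,\qquad c_i=\beta_i^{1/\rho}p_i\Delta_t .$$
Then $y_i\in[0,c_i]$ and $G=(\sum_i y_i^\rho)^{1/\rho}$. In suitable units, leisure is $x_i=c_i-y_i$.

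**Definition 3.1 (Evaluation function).** An evaluation function is a continuous, strictly increasing map $\sigma:[0,\infty)\to[0,\infty)$ that, for $G>0$, is twice differentiable with $(\sigma')^2-\sigma\sigma''>0$.

Player $i$ receives utility $v_i(x_i,G)=\widetilde u_i(x_i,\sigma(G))$. For disjunctive tasks we follow [1] in using modified Cobb–Douglas preferences,
$$v_i(x_i,G)=x_i^\alpha\,\sigma(G),\qquad\alpha>0. \tag{1}$$
Since $\log\sigma$ is increasing and strictly concave, the function
$$h(G)=\alpha\,\sigma(G)/\sigma'(G)$$
is positive, continuous and strictly increasing for $G>0$. We write $h(0)$ for its limit at zero.

For the other tasks, preferences may be general.

**Assumption 3.1 (Normality).** Each $v_i$ is continuous, with continuous positive partial derivatives for $x,G>0$. There, the marginal rate of substitution $\mu_i=\partial_Gv_i/\partial_xv_i$ satisfies
$$\mu_i(x',G')<\mu_i(x,G)\quad\text{whenever } x'<x \text{ and } G'\ge G. \tag{2}$$

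On the axes, $\mu_i$ denotes the monotone limit. Condition (2) is the marginal form of the requirement that both goods be normal (see Appendix A). It holds for (1), where $\mu_i=x/h(G)$.

Throughout, equilibria are in pure strategies. The players with $y_i>0$ in an equilibrium form an *equilibrium set*.

## 4. Equilibria in teamwork games

### 4.1. Conditions for a best response

#### 4.1.1. Additive and conjunctive tasks

Let $\rho\le1$, and suppose $G>0$ if $\rho<1$. Player $i$'s marginal utility has the sign of $M_i-1$, where
$$M_i(\mathbf y)=\mu_i(c_i-y_i,G)\,(y_i/G)^{\rho-1}.$$
The last factor is read as $1$ if $\rho=1$, and as $+\infty$ if $\rho<1$ and $y_i=0$.

When $y_i$ rises, leisure falls, while neither $G$ nor $y_i/G$ falls. By (2), $M_i$ is strictly decreasing in $y_i$. Utility is therefore quasi-concave in $y_i$, and $y_i$ is a best response exactly when
$$M_i\ge1\ \text{ if } y_i>0,\qquad M_i\le1\ \text{ if } y_i<c_i. \tag{3}$$

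#### 4.1.2. Disjunctive tasks

Let $\rho>1$ and assume (1). Fix a player and drop the index. If the others alone produce the outcome $t$, a contribution $y$ produces $G=(y^\rho+t^\rho)^{1/\rho}$.

Let $\mathcal B(t)$ be the set of best responses to $t\ge0$. By continuity of (1), it is non-empty and has a closed graph. Best responses give positive utility, so they lie below $c$ and maximise $U(y,t)=\log(c-y)+\alpha^{-1}\log\sigma(G)$. For $0<y<c$,
$$\frac{\partial U}{\partial y}=\frac{(y/G)^{\rho-1}}{h(G)}-\frac1{c-y}. \tag{4}$$
Every positive best response thus satisfies
$$(c-y)\,y^{\rho-1}=G^{\rho-1}h(G). \tag{5}$$

If $c\le h(0)$, then (4) is always negative. Such players never contribute, and we remove them from the game. For any other player, (4) gives $\mathcal B(0)=\{\overline G\}$, where the *standalone value* $\overline G\in(0,c)$ solves $\overline G+h(\overline G)=c$.

The parameter bound in [1, Proposition 5.3] is
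$$\frac{\rho}{\Delta_tp_i}\ge\frac{\sigma'(\overline G_i)}{\sigma(\overline G_i)}\,\frac{\beta_i^{1/\rho}}{\alpha}.$$
In our notation it reads $\rho h(\overline G_i)\ge c_i$, or equivalently
$$\overline G_i\le(1-1/\rho)\,c_i. \tag{H}$$

The following three lemmas are proved in Appendix B.

**Lemma 4.1.** *Assume* (H). *There is an increasing homeomorphism $r$ of $[0,\overline G]$ such that the solutions of* (5) *with $0<y\le G$ are exactly the pairs $y=r(G)$, $0<G\le\overline G$. The share $s(G)=(r(G)/G)^\rho$ is continuous and strictly increasing on $(0,\overline G]$, and $s(\overline G)=1$.*

So each outcome has a single candidate for a positive contribution, and it leaves $\tau(G)=(G^\rho-r(G)^\rho)^{1/\rho}$ to the others. The outcomes at which the candidate is optimal form the set
$$D=\{G\in[0,\overline G]: r(G)\in\mathcal B(\tau(G))\}.$$
This set is closed. Since $\mathcal B(0)=\{\overline G\}$, it contains $\overline G$ and excludes $0$. Put
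$$G^*=\min D,\qquad t^*=\tau(G^*).$$

**Definition 4.1 (Skipped outcome).** A player *skips* $G$ if, against some $t$, they have positive best responses producing one outcome below $G$ and one above $G$, but none producing $G$.

**Lemma 4.2.** *Assume* (H).

1. *Zero is a best response to $t$ if and only if $t\ge t^*$. A positive best response exists if and only if $t\le t^*$. Moreover, $0<t^*<G^*$.*
2. *The set $D$ consists of the outcomes in $[G^*,\overline G]$ that the player does not skip.*

**Lemma 4.3.** *If $\sigma/\sigma'$ is convex, there is at most one positive best response to each $t$.*

Convexity holds for $\sigma(G)=G^k$ with $k>0$, where $\sigma/\sigma'=G/k$. It also holds for the logistic evaluation $d/(1+e^{-\gamma(G-b)})$ used in [1], where $\sigma/\sigma'=(1+e^{\gamma(G-b)})/\gamma$.

We now restore the index and, as in [1], write $G_{-i}^*$ for player $i$'s threshold $t^*$.

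### 4.2. Nash equilibria

#### 4.2.1. Additive and conjunctive tasks

**Proposition 4.1.** *Let Assumption 3.1 hold.*

1. *An additive game has exactly one equilibrium.*
2. *A conjunctive game has at most one equilibrium with $G>0$. If indifference curves are asymptotic to the axes, this equilibrium exists, and for $0<\rho<1$ it is the only equilibrium.*

The proof is in Appendix A. The qualification $G>0$ is absent from [1, Proposition 5.1], but it is needed. If $\rho<0$ and $n\ge2$, nobody can produce anything alone, so the zero profile is always an equilibrium.

Under (1), condition (3) gives the replacement formulas of [1]. These are $y_i=\max\{0,c_i-h(G)\}$ for additive tasks and (5) for conjunctive tasks.

#### 4.2.2. Disjunctive tasks

For non-empty $\mathcal J\subseteq\mathcal I$, define
$$G^*(\mathcal J)=\max\Big\{\max_{j\in\mathcal J}G_j^*,\ \max_{i\notin\mathcal J}G_{-i}^*\Big\},\qquad \overline G(\mathcal J)=\min_{j\in\mathcal J}\overline G_j,\qquad S_{\mathcal J}=\sum_{j\in\mathcal J}s_j .$$
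The criterion of [1, Proposition 5.3] is
$$G^*(\mathcal J)\le\overline G(\mathcal J)\quad\text{and}\quad S_{\mathcal J}(G^*(\mathcal J))\le1. \tag{C}$$

By Lemma 4.1, $S_{\mathcal J}$ is continuous and strictly increasing, and it is at least $1$ at $\overline G(\mathcal J)$. Hence (C) holds exactly when $S_{\mathcal J}(G)=1$ has a solution in $[G^*(\mathcal J),\overline G(\mathcal J)]$. That solution is unique, and we denote it by $\hat G(\mathcal J)$.

**Proposition 4.2.** *Consider a disjunctive game with preferences* (1) *in which every player satisfies* (H). *Let $\mathcal J\subseteq\mathcal I$ be non-empty.*

1. *For any evaluation function, $\mathcal J$ is an equilibrium set if and only if* (C) *holds and no member of $\mathcal J$ skips $\hat G(\mathcal J)$. The corresponding equilibrium is unique, with $y_j=r_j(\hat G(\mathcal J))$ for $j\in\mathcal J$.*
2. *If positive best responses are unique, and in particular if $\sigma/\sigma'$ is convex, then $\mathcal J$ is an equilibrium set if and only if* (C) *holds.*

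*Proof.* Consider a profile with contributors $\mathcal J$ and outcome $G$. By Lemma 4.1, a member $j$ is best responding exactly when $G\in D_j$ and $y_j=r_j(G)$. By Lemma 4.2(1), a non-member $i$ is best responding exactly when $G\ge G_{-i}^*$. The contributions $r_j(G)$ produce the outcome $G$ exactly when $S_{\mathcal J}(G)=1$.

By Lemma 4.2(2), the equilibria with contributors $\mathcal J$ therefore correspond to the solutions of $S_{\mathcal J}(G)=1$ in $[G^*(\mathcal J),\overline G(\mathcal J)]$ that no member skips. This proves part 1. Skipping requires two positive best responses to the same $t$, so part 2 follows with Lemma 4.3. ∎

**Corollary 4.1.** *In the setting of Proposition 4.2, let $\mathcal K$ be a non-empty proper subset of an equilibrium set $\mathcal J$. Then $\mathcal K$ satisfies* (C), *and $\hat G(\mathcal K)>\hat G(\mathcal J)$. If positive best responses are unique, $\mathcal K$ is an equilibrium set.*

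*Proof.* Since $G_{-i}^*<G_i^*$, we have $G^*(\mathcal K)\le G^*(\mathcal J)\le\hat G(\mathcal J)\le\overline G(\mathcal K)$. Also $S_{\mathcal K}(\hat G(\mathcal J))<1$. The claims follow from the monotonicity of $S_{\mathcal K}$ and Proposition 4.2. ∎

In words, when one equilibrium set lies inside another, the smaller one produces more.

### 4.3. An example

The condition on skipping cannot be dropped. Take four identical players with $\rho=2$, $\alpha=\beta_i=p_i=1$ and $\Delta_t=40$, so that $c_i=40$.

Let $h(G)=(33/2)^{G-13}$ until this function reaches $21$, which happens before $G=14.1<10\sqrt2$. Since $21<15\sqrt2<24$, we can continue $h$ smoothly, with $h'>0$, so that
$$h(10\sqrt2)=15\sqrt2,\qquad h'(10\sqrt2)=\tfrac14,\qquad h(16)=24,$$
and $h(G)=G^2$ for large $G$. Then $\sigma(G)=\exp\int_0^G du/h(u)$ is a smooth, bounded evaluation function. The standalone value is $16\le40/2$, so (H) holds.

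**Proposition 4.3.** *In this game $(7,7,7,7)$ is an equilibrium. Every pair of players satisfies* (C), *but no pair is an equilibrium set.*

Appendix C verifies this by hand. Thus Proposition 5.3 and Corollary 5.2 of [1] fail for general evaluation functions. The error originates in [1, Lemma 5.2], which asserts that positive best responses are always unique. Its proof shows that an auxiliary function attains a maximum, and this does not limit the number of maximisers of the utility.

### 4.4. Comparison with the earlier proofs

For additive and conjunctive tasks, [1] imports the results of [2, 6]. These rest on replacement functions whose domains depend on the sign of $\rho$. We compare two equilibria directly, for all $\rho\le1$ at once.

For disjunctive tasks, [1] studies the critical points of an auxiliary function, combines two implicit equations to locate the threshold, and differentiates the share function implicitly. It refers to [2] for the remaining steps. Here the monotonicity of shares is read off a quotient, and the threshold comes from the minimum of a closed set. Proposition 4.2(1) uses no second-order analysis of the utility, and part 2 needs one further derivative. Taking $\sigma(G)=G$ gives a proof of the criterion of [2] as well.

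## 5. Conclusions, limitations, and future work

Under the hypotheses above, the equilibria of teamwork games follow from a few monotonicity properties. The disjunctive criterion of [1] is correct for the logistic evaluations used in that paper's experiments. For an arbitrary evaluation function, one must also check that no contributor skips the candidate outcome.

Like [1], we treat disjunctive tasks only under (1) and (H). Without (H), equation (5) may offer two candidate contributions for one outcome. It would be interesting to find an equally short treatment of that case.

## Appendix A. Proof of Proposition 4.1

*Uniqueness.* Let $\mathbf y\ne\mathbf y'$ be equilibria with outcomes $G\le G'$, where $G>0$ if $\rho<1$. If $\rho=1$, some player has $y_i'>y_i$. If $\rho<1$, some player has both
$$y_i'>y_i\quad\text{and}\quad y_i'/G'\ge y_i/G.$$
Indeed, $\sum_i(y_i/G)^\rho=\sum_i(y_i'/G')^\rho=1$. So either some ratio is strictly larger in $\mathbf y'$, and that player will do, or all ratios agree. In the latter case $G<G'$, and any contributor will do.

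For this player, (2) and (3) give the contradiction
$$1\le M_i(\mathbf y')<M_i(\mathbf y)\le1.$$

*Existence.* For $\rho=1$, the theorem quoted in Section 2 applies directly. Let $\rho<1$, with indifference curves asymptotic to the axes. Then $\mu_i(x,G)\to\infty$ as $G\to0$, for each $x>0$. Otherwise (2) would bound $\mu_i$ by some $K$ on $(0,x]\times(0,\infty)$. The indifference curve through $(x/2,\delta)$ would then fall at rate at least $1/K$ and meet the axis whenever $\delta<x/(2K)$.

Restrict each $y_i$ to $[\varepsilon,c_i]$, where $0<\varepsilon<\min_ic_i/2$, and take an equilibrium of the restricted game. If $y_i=\varepsilon$, then
$$1\ge M_i\ge\mu_i(c_i/2,G)\,(G/\varepsilon)^{1-\rho}.$$
Both factors have positive lower bounds independent of $\varepsilon$, because $G$ is bounded above and $G\ge n^{1/\rho}\varepsilon$. As $\varepsilon\to0$, the first becomes arbitrarily large if $G\le\sqrt\varepsilon$, and the second does if $G\ge\sqrt\varepsilon$. So for small $\varepsilon$ no player is at $\varepsilon$. Then (3) holds, and we have an equilibrium of the original game with $G>0$.

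Finally, if $0<\rho<1$, only the zero profile has $G=0$. It is not an equilibrium, since a lone contributor has $M_i=\mu_i(c_i-y_i,y_i)>1$ for all small $y_i>0$. ∎

*Remark on Assumption 3.1.* Suppose $v_i$ is strictly quasi-concave and the demand for each good rises strictly with income. Two distinct interior bundles with the same $\mu_i$ are demanded at the same prices, so one is larger in both goods. Hence $\mu_i(x,G)-\mu_i(x',G')$ has no zero on the convex set $\{x'<x,\ G'\ge G\}$. It is positive for two points on one indifference curve, and (2) follows.

Normality must refer to the utility $v_i$ actually received. Contrary to [1, Lemma 4.1], it need not survive composition with $\sigma$. For example, take $\widetilde u_i(x,G)=12\sqrt{1+x}+\sqrt{1+G}$, $\sigma(G)=(1+G)^4-1$, $n=3$ and $\rho=c_i=1$. Marginal utility is $2(1+G)-6/\sqrt{2-y_i}$, so $(0,0,0)$ and $(1,1,1)$ are both equilibria.

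## Appendix B. Proofs of Lemmas 4.1–4.3

*Proof of Lemma 4.1.* If $0<y\le G$ solves (5), then $h(y)\le h(G)\le c-y$, so $y\le\overline G$. By (H), the left side of (5) is strictly increasing for $y\in[0,\overline G]$. The right side is strictly increasing for all $G\ge0$. Both are continuous, vanish at $0$, and take the same value at $\overline G$. Hence $G\le\overline G$, and (5) defines an increasing homeomorphism $y=r(G)$ of $[0,\overline G]$. By (5),
$$s(G)^{1-1/\rho}=\frac{h(G)}{c-r(G)} .$$
This quotient is strictly increasing and equals $1$ at $\overline G$. In particular $r(G)\le G$. ∎

*Proof of Lemma 4.2.* The derivative (4) is strictly decreasing in $t$, and hence so is the gain from any fixed increase in $y$. It follows that
$$t<t',\quad y\in\mathcal B(t),\quad y'\in\mathcal B(t')\quad\Longrightarrow\quad y'\le y. \tag{6}$$
Since $r$ is strictly increasing, (6) shows that $\tau$ is non-increasing on $D$.

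By Lemma 4.1, a positive best response to $t$ exists exactly when $t\in\tau(D)$. The largest such $t$ is $\tau(G^*)=t^*$. Thus $\mathcal B(t)=\{0\}$ for $t>t^*$, and $0\in\mathcal B(t^*)$ because the graph is closed. For $t<t^*$, (6) makes every best response at least $r(G^*)>0$. Finally, $t^*>0$ because $0\notin\mathcal B(0)$, and $t^*<G^*$ because $r(G^*)>0$. This proves part 1, and shows that $\tau(D)=[0,t^*]$.

Let $G\in[G^*,\overline G]\setminus D$, and let $G_1<G<G_2$ be the nearest points of $D$ on either side. Since $\tau$ maps $D$ monotonically onto an interval, $\tau(G_1)=\tau(G_2)$. So $r(G_1)$ and $r(G_2)$ are best responses to the same $t$, and the player skips $G$.

Conversely, let $G\in D$, and suppose positive best responses to some $t$ produce outcomes $G_1<G<G_2$. Monotonicity forces $\tau(G)=t$. Then $r(G)$ is a best response to $t$ that produces $G$, so $G$ is not skipped. ∎

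*Proof of Lemma 4.3.* We already know that $\mathcal B(0)=\{\overline G\}$. Fix $t>0$ and regard $y=(G^\rho-t^\rho)^{1/\rho}\in(0,c)$ as an increasing function of $G$. Then (4) has the sign of $m(G)-h(G)$, where $m(G)=(c-y)(y/G)^{\rho-1}$. Using $dy/dG=(G/y)^{\rho-1}$, we find
$$m'(G)=(\rho-1)\Big(\frac cy-1\Big)\Big(\frac tG\Big)^{\rho}-1, \tag{7}$$
which is strictly decreasing. If $h$ is convex, $m-h$ is therefore strictly concave and has at most two zeros. Two positive best responses would give two zeros, and Rolle's theorem would give a third between them. ∎

## Appendix C. Proof of Proposition 4.3

Here $m(G)=(40-y)y/G$. For $t\ge12$, the Cauchy–Schwarz inequality gives $G\ge(3y+4t)/5\ge(3y+48)/5$. Consequently
$$21G-(40-y)y\ \ge\ y^2-27.4\,y+201.6=(y-13.7)^2+13.91>0,$$
that is, $m<21$. So $m-h$ is negative beyond the exponential piece of $h$. On that piece it is strictly concave, by (7).

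*Four contributors.* Against three contributions of $7$ we have $t=7\sqrt3\in(12,12.5)$, and $y=7$ produces $G=14$. Moreover,
$$m(14)=\tfrac{33}2=h(14),\qquad m(13)=\tfrac{(40-\sqrt{22})\sqrt{22}}{13}>1=h(13).$$
Hence $y=7$ is the only positive local maximum. Since $h\le1$ on $[0,13]$,
$$\sigma(14)/\sigma(t)\ge e^{13-t}>e^{1/2}>40/33,$$
so $y=7$ is strictly better than $y=0$. Thus $(7,7,7,7)$ is an equilibrium.

This also shows that $t^*>12$. The positive best response to $t^*$ is therefore unique, by the argument of Lemma 4.3, and $G^*$ has exactly the meaning it has in [1].

*Two contributors.* By Corollary 4.1, every pair satisfies (C). The values $y=10$ and $G=10\sqrt2$ solve (5) with share $1/2$. By Proposition 4.2, the only possible equilibrium for a pair has both members contributing $10$. At $t=y=10$, however, (7) gives
$$m'(10\sqrt2)=\tfrac12>\tfrac14=h'(10\sqrt2).$$
Marginal utility passes from negative to positive there, so $y=10$ is a strict local minimum. No pair is an equilibrium set. ∎
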